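# SENSITIVITY OF NASH BARGAINING WITH ABSENT PLAYERS FROM A SINGLE IDENTITY

Claude

*Autonomous unpublished manuscript*

## Abstract

A recent formulation of continual learning selects each update by a Nash bargain in which past tasks are represented by inexact gradients and curvatures. Its main theorem states that the bargaining objective is strongly concave and bounds how far these errors can move the update. The existing proof first develops the geometry of the bargaining problem and then computes the Hessian of the objective. We give a short, self-contained proof that needs neither step. The Nash objective is a positive multiple of the players' total surplus plus a concave remainder, so it inherits the curvature of the total surplus. This identity recovers the whole theorem, including its matrix inequality, with the original hypotheses and constants. It also gives strong concavity for nonsmooth uncertainty penalties.

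## 1 Introduction

A continual learner must protect tasks whose losses it can no longer evaluate exactly. Anonymous (2027), hereafter *the source paper*, treats these tasks as absent players in an asymmetric Nash bargain. Its central result, Theorem 2 there, controls the distance between the update computed from proxies and the update computed from true derivatives. The work in its proof is concentrated in two places:

- **The Geometry of the Bargain:** Existence and uniqueness of the update are imported from a preliminary theorem. That theorem identifies the closure of the feasible set, analyzes the attainable utilities, and proves strict concavity by expanding each player's quadratic form along a segment.
- **The Hessian of the Objective:** Strong concavity then takes a second curvature calculation. Each surplus is differentiated twice, the Hessian of the norm is expressed through an orthogonal projection, and the second-order chain rule for the logarithm is estimated term by term.

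We replace both curvature calculations by one scalar observation: *on a bounded interval, the logarithm remains increasing and concave after a small linear function is subtracted.* If the same linear function is subtracted for every player, the removed terms add up to a multiple of the total surplus, whose curvature is visible in its definition. Existence takes one application of the extreme value theorem, and uniqueness follows from the sensitivity estimate itself. No surplus is ever differentiated explicitly. The complete proof is the three steps of Appendix A.

## 2 Related Work

**Bargaining and multi-task optimization.** The solution concept is due to Nash (1950). Navon et al. (2022) use it to combine task gradients, and Shamsian et al. (2023) allow unequal bargaining weights. The model with curvature, uncertainty penalties and forgetting budgets belongs to Anonymous (2027), as do the results reproved here. Their Appendices B and C.1 contain the only earlier proof of the sensitivity theorem that we know.

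**Sensitivity analysis.** Zhao (2026, Proposition 6.2) bounds the change in the first-order Nash weights under a perturbation of the gradient Gram matrix. That result concerns a different program, and its proof also starts from an explicit Hessian. Both papers pass from curvature to distance by the standard gradient-monotonicity argument, which we keep. We also keep the source paper's bound on feasible updates, since it defines the constants in the theorem, and its use of the Nash product to obtain a maximizer.

**Composition rules.** Our main tool is the classical rule that a nondecreasing concave function of a concave function is concave (Boyd & Vandenberghe, 2004, Section 3.2.4). Removing a linear term before applying this rule is elementary and may well be folklore. Our contribution is its use to shorten this proof.

## 3 Bargaining with Absent Players

### 3.1 A One-Player Motivating Example

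Take the surplus $s(\Delta)=\Delta-\frac12\Delta^2$ on $(0,2)$. Its values lie in $(0,\frac12]$, where $t\mapsto\log t-2t$ is concave and nondecreasing. Hence

$$\log s(\Delta)+\Delta^2=\big[\log s(\Delta)-2s(\Delta)\big]+2\Delta$$

is concave, and $\log s$ is $2$-strongly concave. Nothing has been lost, since $(\log s)''(1)=-2$. The general proof is this calculation summed over the players.

### 3.2 Players and Surpluses

We use the setting of the source paper and omit its superscript $R$. Player $0$ is the live task, and players $1,\dots,n-1$ are absent. Player $i$ has:

- a weight $\alpha_i>0$, a forgetting budget $\tau_i$, and uncertainty radii $r_i,\zeta_i\ge0$;
- a true gradient $g_i\in\mathbb R^p$ and a true Hessian $H_i$, which may be indefinite;
- a proxy gradient $\hat g_i$ and a symmetric proxy curvature $\hat H_i\succeq0$.

The live task has $\tau_0=r_0=0$, and every absent task has $\tau_i>0$. Norms are Euclidean unless marked otherwise. The proxy surplus of an update $\Delta\in\mathbb R^p$ is the continuous concave function

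$$\hat s_i(\Delta)=\tau_i-\langle\hat g_i,\Delta\rangle-r_i\|\Delta\|-\tfrac12\Delta^\top(\hat H_i+\zeta_iI)\Delta .\tag{1}$$

### 3.3 The Proxy and Oracle Programs

The proxy bargain maximizes

$$\hat\varphi(\Delta)=\sum_i\alpha_i\log\hat s_i(\Delta)\qquad\text{over}\qquad\hat{\mathcal S}=\{\Delta:\hat s_i(\Delta)>0\text{ for all }i\}.$$

Replacing $(\hat g_i,\hat H_i)$ by $(g_i,H_i)$ defines the oracle counterparts $s_i$, $\varphi$ and $\mathcal S$. Both domains are open by continuity, and $\hat{\mathcal S}$ is convex by concavity. Since $\tau_0=0$, neither domain contains the origin. Both objectives are therefore smooth, and their gradients vanish at their respective maximizers.

Write $\bar\tau,\bar g,\bar r,\bar H,Z$ for the sums over all players of $\tau_i,\hat g_i,r_i,\hat H_i,\zeta_i$. Put

$$M=\bar H+ZI,\qquad\gamma=\lambda_{\min}(M),\qquad\alpha_{\min}=\min_i\alpha_i .$$

Summing (1) gives the total surplus

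$$\sum_i\hat s_i(\Delta)=\ell(\Delta)-\tfrac12\Delta^\top M\Delta,\qquad \ell(\Delta):=\bar\tau-\langle\bar g,\Delta\rangle-\bar r\|\Delta\|,\tag{2}$$

where $\ell$ is concave. As usual, $f$ is *$m$-strongly concave* if $f+\frac m2\|\cdot\|^2$ is concave.

## 4 Sensitivity through the Total Surplus

### 4.1 The Main Theorem

For $\gamma>0$, the constants of the source paper are

$$D_{\max}=\frac{\|\bar g\|+\sqrt{\|\bar g\|^2+2\gamma\bar\tau}}{\gamma},\qquad U_{\max}=\max_i\big(\tau_i+\|\hat g_i\|D_{\max}\big).$$

**Theorem 1** (Strong concavity and sensitivity; Anonymous, 2027, Theorem 2)**.** *Let $\hat g_0\ne0$ and $\gamma>0$. Then $\hat m:=\alpha_{\min}\gamma/U_{\max}$ is positive, and $\hat\varphi$ is $\hat m$-strongly concave on $\hat{\mathcal S}$, with*

$$\nabla^2\hat\varphi(\Delta)\preceq-\frac{\alpha_{\min}}{U_{\max}}(\bar H+ZI)\qquad(\Delta\in\hat{\mathcal S}).\tag{3}$$

*It has exactly one maximizer $\hat\Delta$. Every maximizer $\Delta^\star$ of $\varphi$ that lies in $\hat{\mathcal S}$ satisfies*

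$$\|\hat\Delta-\Delta^\star\|\le\frac1{\hat m}\,\big\|\nabla\hat\varphi(\Delta^\star)-\nabla\varphi(\Delta^\star)\big\|.\tag{4}$$

The proof in Appendix A rests on the following decomposition, with $c=\alpha_{\min}/U_{\max}$:

$$\hat\varphi=\underbrace{c\sum_i\hat s_i}_{\text{strongly concave by (2)}}+\ \sum_i\underbrace{\big(\alpha_i\log\hat s_i-c\,\hat s_i\big)}_{\text{concave by composition}}.$$

This also explains why only the *sum* of the curvatures must be positive definite, even if every individual player has flat directions.

**Remark 1** (Nonsmooth penalties)**.** Coordinatewise bounds on the gradient errors would replace $r_i\|\Delta\|$ in (1) by $r_i\|\Delta\|_1$. The objective may then fail to be differentiable at feasible points. Existence and strong concavity, with the same $\hat m$, follow from Steps 1 and 2 without change, because these arguments use only that the penalty is nonnegative, convex and zero at the origin, and that $r_0=0$.

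**Remark 2** (An uncertain live task)**.** The source paper's convention $r_0=0$ is used only to exhibit a feasible point. For $r_0>0$, the same proof applies whenever $\hat{\mathcal S}$ is nonempty.

### 4.2 Explicit Dependence on the Proxy Errors

Theorem 1 does not require the proxies to be accurate. When their errors lie within the stated radii, it yields the source paper's explicit bound (Appendix B.1).

**Corollary 1** (Anonymous, 2027, Corollary 1)**.** *In Theorem 1, assume also that $\|\hat g_i-g_i\|\le r_i$ and $\|\hat H_i-H_i\|_2\le\zeta_i$ for all $i$. Set $D=\|\Delta^\star\|$, $v_i=\|g_i+H_i\Delta^\star\|$, $\mu=\min_is_i(\Delta^\star)$ and $\hat\mu=\min_i\hat s_i(\Delta^\star)$. Then*

$$\|\hat\Delta-\Delta^\star\|\le\frac1{\hat m}\sum_i\alpha_i\left[\frac{r_i+\zeta_iD}{\hat\mu}+\frac{(v_i+r_i+\zeta_iD)(r_iD+\frac12\zeta_iD^2)}{\hat\mu\mu}\right].$$

## 5 From Sensitivity to Forgetting

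Because the constants are unchanged, the application to forgetting carries over. We recall the source paper's derivation (its Theorem 3).

Let the task loss $L_i$ have gradient $g_i$ and Hessian $H_i$ at $\theta$, and let its Hessian be $\rho_i$-Lipschitz on the segment $[\theta,\theta+\hat\Delta]$. Put $q_i(\Delta)=\langle g_i,\Delta\rangle+\frac12\Delta^\top H_i\Delta$, and let $V_i$ be the maximum of $\|\nabla q_i\|$ on $[\Delta^\star,\hat\Delta]$. Taylor's theorem, the mean value inequality and the definition of $s_i$ give

$$\begin{aligned}L_i(\theta+\hat\Delta)-L_i(\theta)&\le q_i(\hat\Delta)+\tfrac{\rho_i}6\|\hat\Delta\|^3\\&\le\underbrace{\tau_i-s_i(\Delta^\star)-r_iD-\tfrac{\zeta_i}2D^2}_{=\,q_i(\Delta^\star)\ \le\ \tau_i-\mu}+V_i\|\hat\Delta-\Delta^\star\|+\tfrac{\rho_i}6\|\hat\Delta\|^3 .\end{aligned}$$

Theorem 1 and Corollary 1 control the term containing $\|\hat\Delta-\Delta^\star\|$.

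## 6 Discussion and Conclusion

The total surplus both bounds the feasible set and supplies the curvature of the objective. Table 1 records what this observation removes from the earlier proof.

| Conclusion | Source paper | This paper |
|---|---|---|
| Bounded surpluses | Sum the surpluses | Same |
| Existence | Identify the closure of $\hat{\mathcal S}$ and maximize on it | Maximize one compactly supported function |
| Uniqueness | Separate strict-concavity calculation | Special case of the distance estimate |
| Strong concavity and (3) | Hessians of the norm, the surpluses and their logarithms, then matrix estimates | One identity and the composition rule |
| Distance estimate | Gradient monotonicity | Same |

Table 1: The two proofs of the sensitivity theorem.

**Limitations.** We simplify the proof and leave the modeling assumptions as they are. In particular, (4) still requires $\Delta^\star\in\hat{\mathcal S}$, since its right-hand side is otherwise undefined. We claim no new argument for Corollary 1 or Section 5.

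## A Proof of Theorem 1

We use two textbook facts about a concave function $f$ on an open convex set (Boyd & Vandenberghe, 2004, Chapter 3).

- **(a)** If $\psi$ is concave and nondecreasing on an interval containing the values of $f$, then $\psi\circ f$ is concave.
- **(b)** If $f$ is smooth, then $\nabla^2f\preceq0$ and $\langle\nabla f(x)-\nabla f(y),x-y\rangle\le0$ for all $x,y$ in the domain.

*Proof.*

**1. Bounds and existence.** For $\Delta\in\hat{\mathcal S}$, equation (2) gives

$$0<\sum_i\hat s_i(\Delta)\le\bar\tau+\|\bar g\|\|\Delta\|-\tfrac\gamma2\|\Delta\|^2 .$$

The larger root of this quadratic in $\|\Delta\|$ is $D_{\max}$. Hence $\|\Delta\|<D_{\max}$, and (1) gives $0<\hat s_i(\Delta)\le\tau_i+\|\hat g_i\|D_{\max}\le U_{\max}$.

The update $-t\hat g_0$ is feasible for small $t>0$, because $\hat s_0(-t\hat g_0)=t\|\hat g_0\|^2+O(t^2)$ and the other surpluses tend to $\tau_i>0$. In particular, $U_{\max}>0$. The continuous function $\prod_i\max\{\hat s_i,0\}^{\alpha_i}$ equals $e^{\hat\varphi}>0$ on the nonempty bounded set $\hat{\mathcal S}$ and vanishes elsewhere. It therefore attains its maximum at some $\hat\Delta\in\hat{\mathcal S}$, which also maximizes $\hat\varphi$.

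**2. Curvature.** Let $c=\alpha_{\min}/U_{\max}$, so that $\hat m=c\gamma>0$. On $(0,U_{\max}]$ the concave function $\psi_i(t)=\alpha_i\log t-ct$ is nondecreasing, since $\alpha_i/t\ge c$. By (2),

$$\boxed{\ \hat\varphi(\Delta)+\tfrac c2\,\Delta^\top M\Delta=\sum_i\psi_i\big(\hat s_i(\Delta)\big)+c\,\ell(\Delta).\ }\tag{5}$$

The right-hand side is concave on $\hat{\mathcal S}$ by (a). Applying (b) to the left-hand side gives (3). Adding the concave function $-\frac c2\Delta^\top(M-\gamma I)\Delta$ to (5) shows that $\hat\varphi+\frac{\hat m}2\|\cdot\|^2$ is concave.

**3. Distance and uniqueness.** Apply (b) to $\hat\varphi+\frac{\hat m}2\|\cdot\|^2$ and use $\nabla\hat\varphi(\hat\Delta)=0$. For every $\Delta\in\hat{\mathcal S}$,

$$\hat m\|\hat\Delta-\Delta\|^2\le\langle\nabla\hat\varphi(\Delta),\hat\Delta-\Delta\rangle,\qquad\text{and so}\qquad\hat m\|\hat\Delta-\Delta\|\le\|\nabla\hat\varphi(\Delta)\|$$

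by Cauchy–Schwarz. Any maximizer of $\hat\varphi$ has zero gradient and thus equals $\hat\Delta$. Taking $\Delta=\Delta^\star$, where $\nabla\varphi(\Delta^\star)=0$, gives (4). □

## B Companion Results

Nothing in this appendix is used in the proof of Theorem 1. For completeness, it gives condensed versions of two further arguments from the source paper.

### B.1 Proof of Corollary 1

*Proof.* The uncertainty penalties cancel in $e_i:=\hat s_i-s_i$. At $\Delta^\star$ we therefore have

$$|e_i|\le r_iD+\tfrac12\zeta_iD^2,\qquad\|\nabla e_i\|\le r_i+\zeta_iD,$$

while the triangle inequality gives $\|\nabla s_i\|\le v_i+r_i+\zeta_iD$. Insert these bounds, together with $\hat s_i\ge\hat\mu$ and $s_i\ge\mu$, into

$$\nabla\hat\varphi-\nabla\varphi=\sum_i\alpha_i\left[\frac{\nabla e_i}{\hat s_i}-\frac{e_i\nabla s_i}{\hat s_is_i}\right]$$

and apply (4). □

### B.2 The Utility Set

The preliminary theorem of the source paper can now be placed after the sensitivity theorem. Let $d=(-\tau_i)_i$, $\hat s=(\hat s_i)_i$ and $\mathcal U_d=\{y:d\le y\le d+\hat s(\Delta)\text{ for some }\Delta\}$. Its assertions about the surpluses and the convexity of $\hat{\mathcal S}$ were noted in Section 3. The remaining ones are as follows.

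**Proposition 1** (Anonymous, 2027, Theorem 1)**.** *Let $\hat{\mathcal S}$ be nonempty and bounded. Then $\mathcal U_d$ is compact and convex, $\hat\varphi$ has a maximizer, and all maximizers share one utility vector $d+\hat s(\hat\Delta)>d$. If $\gamma>0$, the maximizer is unique.*

*Proof.* The set $G=\{(\Delta,z):0\le z\le\hat s(\Delta)\}$ is closed and convex. Fix $\Delta_0\in\hat{\mathcal S}$. For $(\Delta,z)\in G$, concavity gives $(\Delta+\Delta_0)/2\in\hat{\mathcal S}$. This bounds $\Delta$, and then $z$ by continuity of $\hat s$. Thus $G$ is compact and convex, and so is its image $\mathcal U_d$ under $(\Delta,z)\mapsto d+z$.

The product $\prod_iz_i^{\alpha_i}$ attains a positive maximum on $G$. By monotonicity in $z$, its maximizers are exactly the pairs $(\Delta,\hat s(\Delta))$ with $\Delta$ maximizing $\hat\varphi$. They share the same $z$, because $G$ is convex and $\sum_i\alpha_i\log z_i$ is strictly concave in $z$. Finally, $\hat s_0(\Delta_0)>0$ forces $\hat g_0\ne0$, so Theorem 1 gives uniqueness when $\gamma>0$. □
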